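\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cs}{\mathcal S}
\newcommand{\ct}{\mathcal T}
\newcommand{\cx}{\mathcal X}
\newcommand{\cp}{\mathcal P}
\DeclareMathOperator{\supp}{supp}

\title{Linearizing an Ellipsoidal Constraint at Minimal Riesz Energy Points: Sharp Thresholds at $s=n-3$ and $s=n-4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratic constraint can be replaced by the tangent planes at $N$ points of the ellipsoid it defines. Basu, Saha and Chatterjee proposed points of minimal Riesz $s$-energy as the ideal choice. We determine the worst-case order of the factor by which this choice enlarges the ellipsoid as $N\to\infty$, for every fixed dimension $n\ge3$ and every fixed $s\ge0$, where $s=0$ means logarithmic energy. The factor is bounded uniformly over all ellipsoids if and only if $s>n-3$. For large aspect ratio $L$, its worst value is of order $L^{(n-2-s)/(s+4-n)}$ when $n-4<s\le n-3$, and is $\exp(\Theta(L^2))$ when $s=n-4$. When $s<n-4$ we find the exact aspect ratio beyond which, for large $N$, all the points on an oblate spheroid lie in one hyperplane, so that the relaxation is unbounded. Convergence can also fail slightly above $s=n-3$. In particular, minimal energy points on an ellipsoid in $\R^3$ need not become dense when $s$ is zero or small.
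\end{abstract}

\section{Introduction}

We study the convex quadratically constrained quadratic program (QCQP)
\begin{equation}\label{eq:qcqp}
\text{Minimize }\ (x-z)^T\mathbf A(x-z)\qquad\text{subject to }\ x^T\mathbf Bx\le1,\quad \mathbf Cx=\mathbf c,
\end{equation}
where $x\in\R^n$ and $\mathbf A,\mathbf B$ are positive definite. Motivated by very large instances from web applications, Basu, Saha and Chatterjee \cite{bsc} replace the ellipsoid $\cs=\{x:x^T\mathbf Bx\le1\}$ by its tangent half-spaces at $N$ boundary points. This gives a quadratic program (QP) in the same variables.

On a circle the best points are equally spaced, and these also minimize the Riesz energy $\sum_{i\ne j}|x_i-x_j|^{-s}$. From this analogy, \cite{bsc} takes minimal Riesz energy as the design goal on every ellipsoid, with no restriction on $s>0$. Their algorithm and convergence theorem use mapped low-discrepancy nets as a substitute for the minimizers. It is natural to ask what would happen if the true minimizers were used.

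For $s\ge n-2$, known results imply that the minimizers become dense in $\partial\cs$ \cite{landkof,hs}. For smaller $s$ the maximum principle fails and much less is known. Hardin, Saff and Stahl \cite{hss} for the logarithmic kernel, and Brauchart, Hardin and Saff \cite{bhs} for $0<s<1$, found sets of revolution in $\R^3$ on which the limiting distribution misses part of the outer boundary. Concentration on lower-dimensional sets has been studied for radial external fields \cite{csw,cmsvw} and for anisotropic kernels \cite{frank}, and the dimension of the support is the subject of \cite{bclr,dim}. It is also classical that the equilibrium measure of a flat $(n-1)$-dimensional ball lives on its rim when $s\le n-3$ \cite{landkof}. This suggests that \emph{most} points on a thin ellipsoid lie near the rim. A good relaxation, however, needs only a vanishing fraction of the points to be well spread, so we must locate all of them.

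In this paper we find the worst-case order of the enlargement for all $n\ge3$ and $s\ge0$, as $N\to\infty$ and with constants depending on $n$ and $s$. There are two sharp thresholds. At $s=n-3$ the dependence on the aspect ratio jumps from bounded to linear. Below $s=n-4$ the relaxation can be unbounded, and for fixed $s$ this already happens when $\mathbf B$ has condition number $1+O(1/n)$. We know of no earlier determination of these rates, nor of an earlier proof that minimal energy points can leave a hole on an ellipsoid in $\R^3$.

Section \ref{sec:setup} sets up the approximation and reduces it to potential theory. Section \ref{sec:main} states and proves the results. Section \ref{sec:examples} gives explicit QCQP instances, and Section \ref{sec:disc} describes what remains open.

\section{QCQP to QP Approximation by Minimal Energy Points}\label{sec:setup}

Choose coordinates in which $\cs=\{x:\sum x_i^2/a_i^2\le1\}$ with $a_1\ge\dots\ge a_n>0$, and write $u_i=u_i(x)=x_i/a_i$. The \emph{aspect ratio} is $L=a_1/a_n$, so $L^2$ is the condition number of $\mathbf B$. The \emph{spheroid} $\cs_b$ has $a_1=\dots=a_{n-1}=1$ and $a_n=b=1/L$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $n$ and $s$ and may change from line to line.

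\subsection{Quality of a Cover}

\begin{definition}
The \emph{cover} generated by $\cx\subset\partial\cs$ is
\[
\ct(\cx)=\{x:x^T\mathbf By\le1\text{ for all }y\in\cx\}.
\]
Its \emph{dilation factor} is $\kappa(\cx)=\inf\{\lambda>0:\ct(\cx)\subseteq\lambda\cs\}\in[1,\infty]$.
\end{definition}

Thus $\kappa^2-1$ is the largest violation of the quadratic constraint on the cover. Looking along each ray from the origin gives
\begin{equation}\label{eq:kappa}
\frac1{\kappa(\cx)}=\Big(\min_{|\theta|=1}\max_{y\in\cx}\theta\cdot u(y)\Big)_+ .
\end{equation}
Let $\cp$ be problem \eqref{eq:qcqp}, and let $\cp(\cx)$ be the QP with $\cs$ replaced by $\ct(\cx)$. If $\cp$ is feasible and $\kappa(\cx_N)\to1$, then the solutions of $\cp(\cx_N)$ converge to that of $\cp$. Indeed, each of their limit points is feasible and optimal for $\cp$.

\subsection{Riesz Energy}

Put $k(r)=(r^{-s}-1)/s$ for $s>0$, and $k(r)=-\log r$ for $s=0$. Throughout, $\cx_N$ is \emph{any} $N$-point subset of $\partial\cs$ that minimizes $\sum_{i\ne j}k(|x_i-x_j|)$. We also write
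\[
\gamma=n-2-s,\qquad p=s/2,\qquad f(R)=k(\sqrt R).
\]
Both $k$ and $f$ are convex and decreasing, and $f'(R)=-\frac12R^{-p-1}$.

For $0\le s<n-1$ we use the following standard facts; see \cite[Chapters I and II]{landkof} and \cite[Chapter 4]{book}. The energy $\iint k(|x-y|)\,d\nu\,d\nu$ has a unique minimizer $\mu$ among probability measures on $\partial\cs$, called the \emph{equilibrium measure}. The empirical measures of $\cx_N$ converge weakly to $\mu$. Let $W$ be the minimal energy and $U(x)=\int k(|x-y|)\,d\mu(y)$. Then $U\le W$ on $\supp\mu$, and $U\ge W$ on $\partial\cs$ outside a set of zero area. Conversely, a probability measure of finite energy equals $\mu$ if every point of its support minimizes its potential over $\partial\cs$. By uniqueness, $\mu$ has all the symmetries of $\cs$.

\subsection{Limiting Distribution}

Let $Z=\{x\in\partial\cs:U(x)=W\}$, and define
\[
\eta_i=\max_{\supp\mu}|u_i|,\qquad \zeta=\max_Z|u_n|.
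\]

\begin{lemma}\label{lem:reduce}
Let $0\le s<n-1$. Then $U$ is continuous on $\R^n$, $\supp\mu\subseteq Z$, and $U\ge W$ on $\partial\cs$. If $s\le n-2$, then $U\ge W$ on all of $\cs$. The largest distance from a point of $\cx_N$ to $Z$ tends to zero, and
\begin{equation}\label{eq:sandwich}
\frac1\zeta\le\liminf_{N\to\infty}\kappa(\cx_N)\le\limsup_{N\to\infty}\kappa(\cx_N)\le\frac{\sqrt n}{\min_i\eta_i}.
\end{equation}
\end{lemma}

\begin{proof}
Take $x\in\partial\cs$ with $U(x)<\infty$. The average of $|k(|\cdot-y|)|$ over a small cap about $x$ is at most a constant, depending on $\cs$ and $s$, times $1+|k(|x-y|)|$. Shrinking the cap and using dominated convergence gives $U(x)\ge W$. In particular $U=W$ on $\supp\mu$.

The continuity principle says that a potential whose restriction to its support is continuous is continuous everywhere \cite[Theorem 1.7]{landkof}. Its proof, by comparison with the nearest point of the support, also covers $s=0$. For $s\le n-2$ the function $U$ is superharmonic, so $U\ge W$ on $\cs$.

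Each $x_i\in\cx_N$ minimizes the potential of the other points over $\partial\cs$. Averaging that potential against $\mu$ gives, uniformly in $i$,
\begin{equation}\label{eq:discrete}
\frac1N\sum_{j\ne i}k(|x_i-x_j|)\le\frac1N\sum_{j\ne i}U(x_j)=W+o(1).
\end{equation}
Truncate $k$ from above, let $N\to\infty$, and then remove the truncation. This shows that $U\le W$ at every accumulation point of the sets $\cx_N$, so these points lie in $Z$. Taking $\theta=e_n$ in \eqref{eq:kappa} proves the lower bound.

Every point of $\supp\mu$ is a limit of points of $\cx_N$, and $\supp\mu$ is invariant under sign changes of the coordinates. A unit vector $\theta$ has $|\theta_i|\ge n^{-1/2}$ for some $i$, and then $\max_{\supp\mu}\theta\cdot u\ge\eta_i/\sqrt n$. This proves the upper bound.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $\Gamma$ be the boundary of an ellipsoid in $\R^{m+1}$, where $0\le m<n$. The part of $\Gamma$ in a box with half-sides $l_1\ge\dots\ge l_{m+1}\ge t$ can be covered by $Cl_1\cdots l_m/t^m$ balls of radius $t$.
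\end{lemma}

\begin{proof}
Split $\Gamma$ according to the index and sign of the coordinate of the outer normal that has largest modulus. By convexity, each piece is a $\sqrt m$-Lipschitz graph over part of a coordinate hyperplane. Now cover the faces of the box by a grid.
\end{proof}

\section{Convergence and Divergence of $\cp(\cx_N)$}\label{sec:main}

Our main result is the following. All limits in it are as $N\to\infty$.

\begin{theorem}\label{thm:main}
Let $n\ge3$, $s\ge0$ and $\gamma=n-2-s$.
\begin{enumerate}
\item[(a)] If $s\ge n-2$, then $\kappa(\cx_N)\to1$ on every ellipsoid.
\item[(b)] If $n-3<s<n-2$, then $\limsup\kappa(\cx_N)\le C$ on every ellipsoid.
\item[(c)] If $n-4<s\le n-3$, then $\limsup\kappa(\cx_N)\le CL^{\gamma/(2-\gamma)}$ on every ellipsoid. On $\cs_{1/L}$ with $L\ge C$, we have $\liminf\kappa(\cx_N)\ge cL^{\gamma/(2-\gamma)}$.
\item[(d)] If $s=n-4$, the same two statements hold with the bounds $\exp(CL^2)$ and $\exp(cL^2)$.
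\item[(e)] If $s<n-4$, define $L_*$ by
\[
L_*^2=1+\frac{s+2}{2(n-4-s)}
\]
and consider $\cs_{1/L}$. If $L<L_*$, then $\limsup\kappa(\cx_N)<\infty$. If $L=L_*$, then $\kappa(\cx_N)\to\infty$. If $L>L_*$, then $\cx_N\subset\{x_n=0\}$ for all large $N$, so the cover contains the whole $x_n$-axis.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is classical. For $s\ge n-1$ the minimizers are asymptotically uniform with respect to area \cite{hs}. For $n-2\le s<n-1$, the function $1+sU$ is continuous, is subharmonic off $\supp\mu$, and vanishes at infinity. Hence $U\le W$ everywhere. If $\supp\mu\ne\partial\cs$, then $\R^n\setminus\supp\mu$ is connected and contains a point where $U=W$. This contradicts the strong maximum principle. In both cases the points become dense, and \eqref{eq:kappa} gives (a).

The other parts follow from \eqref{eq:sandwich} and the lemmas below. Lemma \ref{lem:uniform} gives (b). Lemma \ref{lem:upper} gives the upper bounds in (c) and (d), and Lemmas \ref{lem:lower} and \ref{lem:critical} give the lower bounds. Lemmas \ref{lem:equator} and \ref{lem:collapse} give (e).
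\end{proof}

\subsection{Upper Bounds for All Ellipsoids}

If $\eta_i$ is small, then $\mu$ lies close to the $(n-2)$-dimensional surface $\Gamma_i=\partial\cs\cap\{x_i=0\}$. We show that moving away from this surface would lower the potential. The idea of spreading mass off a low-dimensional set is used in \cite{bclr}. Here the moves must stay inside $\cs$, and the estimates must be uniform in its shape. We write $r=|x-y|$.

\begin{lemma}\label{lem:uniform}
If $0<\gamma<1$, then $\eta_i\ge c$ for every $i$ and every ellipsoid.
\end{lemma}

\begin{proof}
Here $s>0$. Scale space so that $a_{n-2}=1$. Within this proof, scale the mass of $\mu$ so that $\tilde U(x)=\int r^{-s}d\mu(y)$ equals $1$ on $\supp\mu$. Then $\tilde U\ge1$ on $\cs$.

\emph{Step 1: a set of definite mass.} A set of diameter $\varrho$ has mass at most $\varrho^s$. Since $\cs\subset\R^{n-3}\times[-1,1]^3$, for every $x$ and every $\varrho\ge1$ we get
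\begin{equation}\label{eq:tail}
\mu(B(x,\varrho))\le C\varrho^{n-3},\qquad \int_{r\ge\varrho}r^{-s}d\mu(y)\le C\varrho^{\gamma-1}.
\end{equation}
The unit ball of $\R^{n-2}\times\{0\}$ lies in $\cs$, and its uniform measure has bounded potential because $s<n-2$. Average $\tilde U\ge1$ over this ball and use \eqref{eq:tail}. This gives $\mu(B(0,R_0))\ge c$ for some constant $R_0\ge2$.

A boundary point with $u_{n-1}^2+u_n^2\le\alpha^2$ is within $2\alpha$ of $\partial\cs\cap\{x_{n-1}=x_n=0\}$: set its last two coordinates to zero and increase $|x_{n-2}|$. By Lemma \ref{lem:cover}, such points in $B(0,R_0)$ have total mass at most $C\alpha^{3-n}\alpha^s=C\alpha^{1-\gamma}$. We can therefore fix a constant $\alpha>0$ such that
\[
G=\supp\mu\cap B(0,R_0)\cap\{u_{n-1}^2+u_n^2\ge\alpha^2\}
\]
has $\mu(G)\ge c$.

\emph{Step 2: a move.} Suppose $\eta_i\le\delta^2$ with $\delta>0$ small. We claim that there is $0<t\le C\delta$ with the following properties. Every $x\in G$ is within $C\delta t$ of $\Gamma_i$. Also, for every $x\in G$ there are a unit vector $e$ and a point $x'\in\cs$ with
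\begin{equation}\label{eq:move}
|x'-x-te|\le C\delta t,\qquad e\cdot(y-x)\le C\delta\,(t+r^2/t)\quad\text{for all }y\in\supp\mu.
\end{equation}

First let $i<n$. The point $a_ie_i\in\cs$ is at distance at least $a_i/2$ from $\supp\mu$, so \eqref{eq:tail} and $\tilde U\ge1$ force $a_i\le C$. Take $t=\delta a_i$ and $e=e_i$. Then $|e\cdot(y-x)|\le2\delta t$ and $|u(x+te)|^2\le1+3\delta^2$. Some $j\in\{n-1,n\}$ has $|u_j(x)|\ge\alpha/2$, and necessarily $j>i$. Changing coordinate $j$ by at most $C\delta^2a_j\le C\delta t$ brings $x+te$ back into $\cs$. Likewise, setting $x_i=0$ and adjusting coordinate $j$ moves $x$ onto $\Gamma_i$ by at most $C\delta t$.

Now let $i=n$, so that $|u_{n-1}(x)|\ge\alpha/2$. Put $a=a_{n-1}\le1$, $t=\delta a$ and $Q=\sum_{j<n}u_j^2$. We have $|\nabla Q(x)|\ge\alpha/a$ and
\[
Q(y)\le Q(x)+\nabla Q(x)\cdot(y-x)+r^2/a^2\qquad(y\in\R^n).
\]
Take $e=-\nabla Q(x)/|\nabla Q(x)|$ and $x'=x+te$. Then $Q(x')\le Q(x)-\alpha\delta+\delta^2\le Q(x)$, so $x'\in\cs$. On $\supp\mu$ we have $1-\delta^4\le Q\le1$, and hence $e\cdot(y-x)\le(a/\alpha)(\delta^4+r^2/a^2)$. This proves \eqref{eq:move}. Setting $x_n=0$ and adjusting $x_{n-1}$ moves $x$ onto $\Gamma_n$ by at most $C\delta t$.

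\emph{Step 3: gain and loss.} By \eqref{eq:move}, every $y\in\supp\mu$ satisfies
\[
|x'-y|^2\ge(1-C\delta)(r^2+t^2),\qquad |x'-y|\ge r-2t.
\]
So $|x'-y|^{-s}-r^{-s}$ is at most $-ct^{-s}$ for $r\le t/4$, and at most $C\min(\delta,t/r)r^{-s}$ otherwise. Since $\tilde U(x')\ge\tilde U(x)$,
\begin{equation}\label{eq:gainloss}
t^{-s}\mu(B(x,t/4))\le C\int_{r>t/4}\min(\delta,t/r)\,r^{-s}d\mu(y)\qquad(x\in G).
\end{equation}
Let $d\nu(x)=\mathbf 1_G(x)\,d\mu(x)/\mu(B(x,t/4))$, with closed balls. A set of diameter $t/4$ has $\nu$-mass at most one. Lemma \ref{lem:cover} therefore gives $\nu(B(y,\varrho))\le C(\varrho/t)^{n-2}$ for $\varrho\ge t/4$.

Integrate \eqref{eq:gainloss} against $\nu$. The left side becomes $t^{-s}\mu(G)\ge ct^{-s}$. On the right, the points $y\in B(0,2R_0)$ contribute at most
\[
Ct^{-s}\sum_{j\ge0}2^{j\gamma}\min(\delta,2^{-j})\le Ct^{-s}\delta^{1-\gamma}.
\]
By \eqref{eq:tail}, the other points contribute at most $Ct\,\nu(G)\le Ct^{3-n}=Ct^{-s}t^{1-\gamma}$. Hence $1\le C\delta^{1-\gamma}$, which is false for a small constant $\delta$.
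\end{proof}

\begin{lemma}\label{lem:upper}
For every ellipsoid and every $i$, we have $\eta_i\ge cL^{-\gamma/(2-\gamma)}$ if $1\le\gamma<2$, and $\eta_i\ge\exp(-CL^2)$ if $\gamma=2$.
\end{lemma}

\begin{proof}
Scale so that $a_1=1$ and $a_n=1/L$. Let $c_0$ be a small constant. If $\eta_i\ge c_0/L$ we are done, because $\gamma\ge1$. Otherwise it suffices to prove the stated bounds for every $\tau\in(\eta_i,c_0/L]$ in place of $\eta_i$.

Set $t=8\tau a_i$, $\varepsilon=80\tau^2$ and $\lambda=1-\varepsilon$. Then $\varepsilon\le10c_0t$ and $t\le a_n/2$. For $x,y\in\supp\mu$, the point $\lambda x+te_i$ lies in $\cs$, and
\[
|\lambda x+te_i-y|^2\ge|\lambda x-y|^2+t^2/2\ge R+D,
\]
where $R=\lambda r^2+t^2/2$ and $D=\varepsilon(|y|^2-|x|^2)$. Since $|D|\le2\varepsilon r$, we have $D^2\le Cc_0^2t^2R$ and $|D|\le R/2$. For small $c_0$, Taylor's formula and convexity give
\begin{align*}
\frac{f(R+D)+f(R-D)}2&\le f(R)+C|f'(R)|\frac{D^2}R\le f(R-t^2/4)\\
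&\le f(r^2+t^2/4)+C\varepsilon r^{-s}.
\end{align*}
Now $W\le\int U(\lambda x+te_i)\,d\mu(x)$, and $D$ changes sign when $x$ and $y$ are exchanged. Therefore
\begin{equation}\label{eq:var}
\iint\big[f(r^2)-f(r^2+t^2/4)\big]d\mu\,d\mu\le C\tau^2\iint r^{-s}d\mu\,d\mu .
\end{equation}

Let $V=a_1\cdots a_{n-2}\le1$. The integral on the right is at most $C/V$. This is trivial for $s=0$. For $s>0$, average $1+sU\ge1+sW$ over the section $\cs\cap\{x_{n-1}=x_n=0\}$. Its uniform measure has density $C/V$ in $\R^{n-2}$, and $s<n-2$.

The support of $\mu$ is within $\tau a_i+\tau^2\le t$ of $\Gamma_i$. For $t\le\varrho\le a_n$, Lemma \ref{lem:cover} splits it into at most $CV\varrho^{2-n}$ sets of diameter at most $\varrho$. By Cauchy--Schwarz, $(\mu\times\mu)\{r\le\varrho\}\ge c\varrho^{n-2}/V$. The integrand on the left of \eqref{eq:var} is at least $ct^2\int_{\max(r,t)}^\infty\varrho^{-s-3}d\varrho$. We conclude that
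\[
t^2\int_t^{a_n}\varrho^{\gamma-3}d\varrho\le C\tau^2 .
\]
For $\gamma<2$ this gives $(\tau/L)^\gamma\le C\tau^2$. For $\gamma=2$ it gives $\log(1/(8L\tau))\le CL^2$. These are the required bounds.
\end{proof}

\subsection{Lower Bounds on Thin Spheroids}

From now on $\cs=\cs_b$. A boundary point has the form $(\rho\theta,bw)$, where $\theta$ is a unit vector in $\R^{n-1}$ and $\rho=\sqrt{1-w^2}$. We call $w$ its \emph{level}. By symmetry $U$ depends only on $|w|$. Let $v$ be the level of a random point with law $\mu$, and let $\rho'=\sqrt{1-v^2}$. Then $v$ is symmetric, $|v|\le\zeta$, and $U(w)=\E K(w,v)$, where
\[
K(w,v)=\E_\theta f\big(|\rho e_1-\rho'\theta|^2+h^2\big),\qquad h=b(w-v),
\]
and $\theta$ is uniform.

\begin{lemma}\label{lem:lower}
Let $b$ be sufficiently small. Then $\zeta\le Cb^{\gamma/(2-\gamma)}$ if $1<\gamma<2$, and $\zeta\le\exp(-c/b^2)$ if $\gamma=2$.
\end{lemma}

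\begin{proof}
Assume $\zeta>0$. Put $\rho=\sqrt{1-\zeta^2}\le\rho'$ and $h_0=2b\zeta$. We bound $K(\zeta,v)-K(0,v)$ from below for $|v|\le\zeta$. If $\rho'<1/10$, all distances in $K(\zeta,v)$ are below $1/2$ and all those in $K(0,v)$ exceed $9/10$. The difference is then at least $c\ge c\zeta^2$.

Let $\rho'\ge1/10$ and $F(x)=\E_\theta k(|x-\rho'\theta|)$ for $x\in\R^{n-1}$. In this space $\Delta k(|x|)=-(\gamma-1)|x|^{-s-2}$. So $F+c|x|^2$ is radial and superharmonic on the unit ball, and
\[
F(\rho e_1)\ge F(e_1)+c\zeta^2\ge K(0,v)+c\zeta^2 .
\]
The distance $r=|\rho e_1-\rho'\theta|$ satisfies $\Pr(r\le\varrho)\le C\varrho^{n-2}$. The difference $f(r^2)-f(r^2+h_0^2)$ is at most $\int_r^{2h_0}\varrho^{-s-1}d\varrho$ for $r\le h_0$, and at most $h_0^2r^{-s-2}$ for $r>h_0$. Hence $F(\rho e_1)-K(\zeta,v)\le C\psi(h_0)$, where $\psi(h)=h^\gamma$ for $\gamma<2$ and $\psi(h)=h^2\log(1/h)$ for $\gamma=2$.

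Averaging over $v$ gives $0\ge U(\zeta)-U(0)\ge c\zeta^2-C\psi(2b\zeta)$. Both claims follow.
\end{proof}

\subsection{The Critical Exponent $s=n-3$}

When $\gamma=1$, the function $F$ is constant inside the ring of radius $\rho'$, and the preceding argument gives nothing. We instead magnify the rim, where the profile of $\cs_b$ tends to a parabola. For $n=3$, the ring kernel \eqref{eq:ring} and its planar limit are those used in \cite{hss}.

Let $\ell(\tau,\sigma)=|\tau-\sigma|\sqrt{(\tau+\sigma)^2+4}$ be the distance between the points $(\tau^2,2\tau)$ and $(\sigma^2,2\sigma)$ of this parabola, and put
\[
K_0(\tau,\sigma)=\tfrac14\big(\tau^2+\sigma^2-\ell(\tau,\sigma)\big).
\]

\begin{lemma}\label{lem:parabola}
Let $\sigma$ be a symmetric random variable with $m=\E\sigma^2<\infty$, and let $\sigma'$ be an independent copy.
\begin{enumerate}
\item[(i)] $\E K_0(\sigma',\sigma)\ge(\pi-4)/4$.
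\item[(ii)] If $\E K_0(\tau,\sigma)\ge(m-1)/2$ for all $\tau$, then $\inf_\tau\E K_0(\tau,\sigma)\le-1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry we may replace $\ell$ by $\bar\ell(\tau,\sigma)=\frac12(\ell(\tau,\sigma)+\ell(\tau,-\sigma))$.

(i) For $0\le\sigma\le\tau$ with $\tau>0$, apply concavity of the square root with weights $(\tau\mp\sigma)/(2\tau)$. This gives
\[
\bar\ell(\tau,\sigma)\le\tau\sqrt{\tau^2-\sigma^2+4}\le\tau\sqrt{\tau^2+4}.
\]
If $T=T(q)$ is the quantile function of $|\sigma|$, it follows that
\[
\E\ell(\sigma',\sigma)\le\int_0^12qT\sqrt{T^2+4}\,dq.
\]
Writing $T=2\sinh(\phi/2)$, we find
\[
2qT\sqrt{T^2+4}-2T^2=4+4q\sinh\phi-4\cosh\phi\le4-4\sqrt{1-q^2}.
\]
Integration gives $\E\ell(\sigma',\sigma)\le2m+4-\pi$, which is (i).

(ii) For $\tau>0$ put $g=\bar\ell(\tau,\sigma)-\tau^2+\sigma^2-2$. Then
\[
\E K_0(\tau,\sigma)=(m-1)/2-\E g/4,
\]
so the hypothesis says that $\E g\le0$. By convexity, $\bar\ell$ is at least the distance from $(\tau^2,2\tau)$ to $(\sigma^2,0)$. That distance is at least $\tau\sqrt{\tau^2+4}-\sigma^2$, and so $\tau^2g\ge-2$. For fixed $\sigma$ and $\tau\to\infty$,
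\[
\bar\ell(\tau,\sigma)=\tau^2-\sigma^2+2\,\frac{\tau^2+\sigma^2}{\tau^2-\sigma^2}-\frac2{\tau^2}+O(\tau^{-3}),
\]
and hence $\tau^2g\to4\sigma^2-2$. Fatou's lemma gives $4m-2\le0$. Therefore $\E K_0(\tau,\sigma)\le-1/4+1/(2\tau^2)$ for every $\tau>0$.
\end{proof}

\begin{lemma}\label{lem:critical}
If $s=n-3$, then $\zeta\le Cb$.
\end{lemma}

\begin{proof}
Now $k$ is the Newtonian kernel of $\R^{n-1}$, or the logarithmic kernel if $n=3$. Choose $P\ge P'\ge0$ with $PP'=\rho\rho'$ and $P^2+P'^2=\rho^2+\rho'^2+h^2$. Then $|\rho e_1-\rho'\theta|^2+h^2=|Pe_1-P'\theta|^2$, and Newton's theorem gives
\begin{equation}\label{eq:ring}
K(w,v)=k(P),\qquad 2P=\sqrt{(\rho+\rho')^2+h^2}+\sqrt{(\rho-\rho')^2+h^2}.
\end{equation}
We will use $k(P)\ge1-P$, together with
\begin{equation}\label{eq:P}
0\le P-\max(\rho,\rho')\le|h|,\qquad (P^2-\rho^2)(P^2-\rho'^2)=h^2P^2 .
\end{equation}
Expanding \eqref{eq:ring} shows that $b^{-2}K(b\tau,b\sigma)\to K_0(\tau,\sigma)$ locally uniformly as $b\to0$.

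Suppose the lemma is false. Then $\zeta/b\to\infty$ along a sequence $b\to0$. Put $\sigma_b=v/b$, and consider the level $w=\zeta$, where $\rho\le\rho'$. For $|v|\le\zeta/2$, \eqref{eq:P} gives
\[
1-\frac{\rho'^2}{P^2}=\frac{h^2}{P^2-\rho^2}\le b^2\,\frac{\zeta-v}{\zeta+v}.
\]
For $\zeta/2<|v|\le\zeta$ we have $|h|\le3b^2|\sigma_b|$. Since $1-\rho'\ge v^2/2$, we obtain
\begin{equation}\label{eq:top}
\frac{K(\zeta,v)}{b^2}\ge
\begin{cases}
\dfrac{\sigma_b^2}2-\dfrac{\zeta-v}{2(\zeta+v)}-Cb^2,&|v|\le\zeta/2,\\[2mm]
\dfrac{\sigma_b^2}2-3|\sigma_b|,&\zeta/2<|v|\le\zeta.
\end{cases}
\end{equation}

The uniform measure on the equator has energy $k(1)=0$, so $\E K(\zeta,v)=W\le0$. By \eqref{eq:top}, both $\E\sigma_b^2$ and $W/b^2$ stay bounded. Pass to a subsequence along which $W/b^2\to\omega$ and $\sigma_b\to\sigma$ in law. Couple the variables so that the convergence is almost sure. Then $\sigma$ is symmetric and $m=\E\sigma^2<\infty$.

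We apply Fatou's lemma three times.
\begin{itemize}
\item The right side of \eqref{eq:top} is bounded below, and $v/\zeta\to0$ almost surely. Hence $\omega\ge(m-1)/2$.
\item For fixed $\tau$, we have $W\le\E K(b\tau,v)$ and $K(b\tau,v)\le k(\sqrt{1-b^2\tau^2})=O(b^2)$. Hence $\omega\le\E K_0(\tau,\sigma)$.
\item With an independent copy $\sigma_b'$, we have $W=\E K(b\sigma_b',b\sigma_b)$. Also $b^{-2}K(b\sigma_b',b\sigma_b)\ge-|\sigma_b'-\sigma_b|$, which is uniformly integrable. Hence $\omega\ge\E K_0(\sigma',\sigma)$.
\end{itemize}
Lemma \ref{lem:parabola} now gives $(\pi-4)/4\le\omega\le-1/4$. This is impossible because $\pi>3$.
\end{proof}

The holes persist above the critical exponent. Thus the constant in Theorem \ref{thm:main}(b) cannot always be $1$, and it must tend to infinity as $s\downarrow n-3$.

\begin{theorem}\label{thm:above}
For every $n\ge3$ and $M>1$ there are $b,\delta>0$ such that, on $\cs_b$,
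\[
\liminf_{N\to\infty}\kappa(\cx_N)\ge1/\zeta>M\qquad\text{for all }s\in[n-3,\,n-3+\delta].
\]
\end{theorem}

\begin{proof}
We show the dependence on $s$ by a subscript and put $s_0=n-3$. By Lemma \ref{lem:critical}, fix $b$ with $\zeta_{s_0}<1/M$. Then $\mu_{s_0}$ is a mixture of uniform measures on $(n-2)$-spheres whose radii are bounded below. It therefore has finite $s$-energy for all $s<n-2$. Since $k_s\downarrow k_{s_0}$ as $s\downarrow s_0$, it follows that $W_s\to W_{s_0}$.

By lower semicontinuity, every weak limit point of $\mu_s$ has $s_0$-energy at most $W_{s_0}$. Hence $\mu_s\to\mu_{s_0}$. If $x_s\in Z_s$ and $x_s\to x$, lower semicontinuity also gives $U_{s_0}(x)\le\liminf U_s(x_s)=W_{s_0}$, so $x\in Z_{s_0}$. Thus $\limsup_{s\downarrow s_0}\zeta_s\le\zeta_{s_0}$, and \eqref{eq:sandwich} finishes the proof.
\end{proof}

\subsection{Collapse onto a Hyperplane}

Let $0\le s<n-4$ and put
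\[
\beta=L_*^{-2}=\frac{n-4-s}{n-3-p}\in(0,1).
\]
As in \cite{cmsvw}, we test a uniform measure on a sphere against the equilibrium conditions. Let $\xi$ be the first coordinate of a uniform unit vector in $\R^{n-1}$. For $A\ge2$ set $M_j(A)=\E(A-2\xi)^{-p-j}$. Both $M_0(2)$ and $M_1(2)$ are finite, because $s+2<n-2$.

\begin{lemma}\label{lem:equator}
If $b^2\le\beta$, then $\mu$ is uniform on the equator and $\zeta=0$. If $b^2>\beta$, then every $\eta_i$ is positive. Moreover, $M_0(2)=2\beta M_1(2)$.
\end{lemma}

\begin{proof}
Integration by parts gives $\E[(1-\xi^2)\phi'(\xi)]=(n-2)\E[\xi\phi(\xi)]$. Taking $\phi=(A-2\xi)^{-p-1}$ with $A>2$, we obtain
\[
(1-\beta)(A^2-4)M_2=M_0-\beta AM_1 .
\]
As $A\downarrow2$, the left side tends to zero by dominated convergence. This proves the last assertion. The ratio $H=M_0/M_1$ satisfies $H>\beta A$ and
\[
H'=-p+(p+1)\frac{H(H-\beta A)}{(1-\beta)(A^2-4)}.
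\]

We claim that $H>H_0:=\sqrt{A^2-4+4\beta^2}$ for all $A>2$. Note that $H_0<A$ and $H_0^2-\beta^2A^2=(1-\beta^2)(A^2-4)$. Wherever $H\le H_0$, we therefore have
\[
H'\le-p+(p+1)\frac{(1+\beta)H_0}{H_0+\beta A}<1<H_0' .
\]
So if $H\le H_0$ at one point, then $H_0-H$ increases strictly from there on. But $H$ is a weighted mean of $A-2\xi$ whose weights become uniform as $A\to\infty$. Thus $H-A\to0$, and also $H_0-A\to0$. This contradiction proves the claim.

Let $U_0$ be the potential of the uniform measure on the equator. The squared distance from $(\rho e_1,bw)$ to a point of the equator is $\rho(A-2\xi)$, where $A=(1+b^2)/\rho+(1-b^2)\rho$. Since $-\rho\,dA/d\rho=\sqrt{A^2-4+4b^4}$, we get
\[
\frac{dU_0}{d\rho}=-\frac{M_1(A)}{2\rho^{p+1}}\Big(H(A)-\sqrt{A^2-4+4b^4}\Big)\qquad(0<\rho<1).
\]
If $b^2\le\beta$, this is negative. Then $U_0$ is minimal exactly on the equator, which proves the first assertion.

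If $b^2>\beta$, the derivative is positive near $\rho=1$, so $\mu$ is not the equatorial measure. By rotation invariance, $\mu$ is then not supported on the equator. It is not supported on the poles either, since its energy is finite. Hence every $\eta_i$ is positive.
\end{proof}

It remains to show that the points eventually lie exactly on the equator.

\begin{lemma}\label{lem:collapse}
If $b^2<\beta$, then $\cx_N\subset\{x_n=0\}$ for all sufficiently large $N$.
\end{lemma}

\begin{proof}
Write the points as $x_i=(\rho_i\theta_i,bw_i)$. By Lemmas \ref{lem:reduce} and \ref{lem:equator}, $\max|w_i|\to0$. Put $R_{ij}=|x_i-x_j|^2$, and let $c_{ij}=R_{ij}^{-p-1}$ for $i\ne j$ and $c_{ii}=0$. All terms $o(1)$ below are uniform in $i$ and $j$.

\emph{Second-order condition.} We have $R_{ij}=A_{ij}-2\rho_i\rho_j\,\theta_i\cdot\theta_j$, where $A_{ij}=2+o(1)$ and $A_{ij}\ge2\rho_i\rho_j$. The spherical Laplacian in $\theta_i$ satisfies
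\begin{align*}
2\Delta f(R_{ij})&=c_{ij}\Big[(p+1)\frac{4\rho_i^2\rho_j^2-(A_{ij}-R_{ij})^2}{R_{ij}}-(n-2)(A_{ij}-R_{ij})\Big]\\
&\le(n-3-p)\,c_{ij}(R_{ij}-\beta A_{ij}).
\end{align*}
At a minimizer, the sum of the left side over $j\ne i$ is nonnegative. Together with \eqref{eq:discrete}, this gives
\begin{equation}\label{eq:second}
(2\beta-o(1))\sum_jc_{ij}\le\sum_jc_{ij}R_{ij}\le N(M_0(2)+o(1)).
\end{equation}
For $s=0$ the second inequality is trivial. Hence $\sum_jc_{ij}\le N(M_1(2)+o(1))$.

For fixed $\varepsilon>0$, put $c^\varepsilon_{ij}=(R_{ij}+\varepsilon)^{-p-1}$ for all $i,j$. Weak convergence gives $\sum_jc^\varepsilon_{ij}=N(M_1(2+\varepsilon)+o(1))$. Since $c_{ij}\ge c^\varepsilon_{ij}$ for $i\ne j$ and $\varepsilon$ is arbitrary,
\begin{equation}\label{eq:rows}
\sum_jc_{ij}=N(M_1(2)+o(1)).
\end{equation}

\emph{First-order condition.} There are multipliers $\lambda_i$ with $\sum_jc_{ij}(x_i-x_j)=\lambda_i\mathbf Bx_i$. Take the inner product with $x_i$ and use $x_i\cdot(x_i-x_j)=R_{ij}/2+o(1)$. By \eqref{eq:second} and \eqref{eq:rows}, $\lambda_i\ge N(\beta M_1(2)-o(1))$. The last coordinates of the same equations give
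\[
\sum_i\lambda_iw_i^2=\frac{b^2}2\sum_{i,j}c_{ij}(w_i-w_j)^2 .
\]
The matrix $(c^\varepsilon_{ij})$ is positive semidefinite, being a mixture of Gaussian kernel matrices. So $\frac12\sum_{i,j}c^\varepsilon_{ij}(w_i-w_j)^2\le\sum_iw_i^2\sum_jc^\varepsilon_{ij}$. For the remainder $c_{ij}-c^\varepsilon_{ij}\ge0$ with $i\ne j$, use $(w_i-w_j)^2\le2w_i^2+2w_j^2$. Altogether,
\[
\big(\beta M_1(2)-o(1)\big)\sum_iw_i^2\le b^2\big(2M_1(2)-M_1(2+\varepsilon)+o(1)\big)\sum_iw_i^2 .
\]
Choose $\varepsilon$ small and then $N$ large. Since $b^2<\beta$, every $w_i$ vanishes.
\end{proof}

\section{Examples}\label{sec:examples}

The lower bounds are realized by a single objective function that does not depend on $N$. Whenever $\zeta<1$, choose $1<\lambda<1/\zeta$ and consider
\begin{equation}\label{eq:test}
\text{Minimize }\ |x-\lambda be_n|^2\qquad\text{subject to }\ x\in\cs_b .
\end{equation}
The solution is $be_n$. By Lemma \ref{lem:reduce}, $\lambda be_n\in\ct(\cx_N)$ for all large $N$. The QP therefore returns $\lambda be_n$, reports the value $0$, and violates the quadratic constraint by $\lambda^2-1$.

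In the setting of Lemma \ref{lem:collapse}, $\lambda$ can be arbitrarily large. Table \ref{tab} evaluates the threshold $L_*^2$ for $s=1$ in several dimensions used in the experiments of \cite{bsc}.

\begin{table}[h]
\centering
\caption{Condition number of the spheroid above which the cover is unbounded for large $N$, for $s=1$ (rounded).}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|c|c|}\hline
$n$&$10$&$20$&$100$&$1000$&$10^6$\\\hline
$L_*^2$&$1.3$&$1.1$&$1.016$&$1.0015$&$1.0000015$\\\hline
\end{tabular}
\end{table}

Failure also occurs in $\R^3$. By Lemmas \ref{lem:reduce} and \ref{lem:critical}, for large $N$ every point of a minimal logarithmic energy configuration on $\cs_b$ lies within $Cb^2$ of the equator. For small $b$, almost all of the surface receives no point. By Theorem \ref{thm:above}, for suitable $b$ and $\lambda$ the approximation of \eqref{eq:test} also fails to converge for all sufficiently small $s>0$.

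\section{Discussion and Future Work}\label{sec:disc}

In the limit of many tangent planes, exact minimization of Riesz energy gives a bounded cover of every ellipsoid precisely when $s\ge n-4$. It gives a guarantee independent of the ellipsoid precisely when $s>n-3$. No fixed exponent works in all dimensions.

These results do not contradict the convergence theorem of \cite{bsc}. Their points are linear images of a configuration on the sphere, so by \eqref{eq:kappa} their dilation factor does not depend on the ellipsoid. On our examples and for large $N$, replacing those points by the true energy minimizers makes the approximation worse.

We have not determined exactly when $\kappa(\cx_N)\to1$ on every ellipsoid. This holds for $s\ge n-2$, and it fails for $0\le s\le n-3+\delta$ with some $\delta=\delta(n)>0$. In between we prove only that the limiting factor is uniformly bounded. It also remains to find how the constants in Theorem \ref{thm:main} depend on $n$, and how large $N$ must be before the collapse in part (e) occurs.

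\begin{thebibliography}{99}\small

\bibitem{bclr} D.~Balagu\'e, J.~A.~Carrillo, T.~Laurent, and G.~Raoul. Dimensionality of local minimizers of the interaction energy. \emph{Arch. Ration. Mech. Anal.}, 209:1055--1088, 2013.

\bibitem{bsc} K.~Basu, A.~Saha, and S.~Chatterjee. Large-scale quadratically constrained quadratic program via low-discrepancy sequences. In \emph{NIPS}, 2017. arXiv:1710.01163.

\bibitem{book} S.~V.~Borodachov, D.~P.~Hardin, and E.~B.~Saff. \emph{Discrete Energy on Rectifiable Sets}. Springer, 2019.

\bibitem{bhs} J.~S.~Brauchart, D.~P.~Hardin, and E.~B.~Saff. The support of the limit distribution of optimal Riesz energy points on sets of revolution in $\R^3$. \emph{J. Math. Phys.}, 48, 2007. arXiv:0708.0568.

\bibitem{cmsvw} D.~Chafa\"\i, R.~W.~Matzke, E.~B.~Saff, M.~Q.~H.~Vu, and R.~S.~Womersley. Riesz energy with a radial external field: when is the equilibrium support a sphere? arXiv:2405.00120.

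\bibitem{csw} D.~Chafa\"\i, E.~B.~Saff, and R.~S.~Womersley. Threshold condensation to singular support for a Riesz equilibrium problem. arXiv:2206.04956.

\bibitem{dim} \emph{Dimensionality of equilibrium measures for Riesz energies}. Preprint, arXiv:2612.49974.

\bibitem{frank} R.~L.~Frank, J.~Mateu, M.~G.~Mora, L.~Rondi, L.~Scardia, and J.~Verdera. Explicit minimisers for anisotropic Riesz energies. arXiv:2504.11644.

\bibitem{hs} D.~P.~Hardin and E.~B.~Saff. Minimal Riesz energy point configurations for rectifiable $d$-dimensional manifolds. \emph{Adv. Math.}, 193:174--204, 2005.

\bibitem{hss} D.~P.~Hardin, E.~B.~Saff, and H.~Stahl. The support of the logarithmic equilibrium measure on sets of revolution in $\R^3$. \emph{J. Math. Phys.}, 48, 2007. arXiv:math-ph/0605034.

\bibitem{landkof} N.~S.~Landkof. \emph{Foundations of Modern Potential Theory}. Springer, 1972.

\end{thebibliography}
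\end{document}
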